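# ONE ROBUST DESIGN FOR MANY POLYNOMIAL MODELS WITH MISSPECIFICATION: A CUBE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A polynomial in $s\ge2$ factors is fitted by ordinary least squares on the unit cube. The true response departs from it by an unknown function in the tensor product Sobolev space of order one. We ask whether a single design can limit the bias nearly as well as the all-bias design of each candidate model. Fix $s$, allow at most $n$ runs, and consider hierarchical models with convex sets of exponents. We prove that some design has efficiency bounded away from zero for all such models with at most $P$ parameters if and only if $P=O(n^{1/3}(\log n)^{-(s-2)/6})$. In this range we determine the smallest bias discrepancy up to constant factors, and one digital net attains this order for every model. For total degree $d$ the order is $n^{-2}(d^2+\log n)^{s-1}$. For arbitrary hierarchical models in the same range, the bounds agree up to a logarithmic factor.

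*Key words and phrases:* All-bias designs, digital nets, hierarchical polynomial models, model-robust designs, reproducing kernel Hilbert spaces.

## 1. Introduction

Suppose that a polynomial is fitted by ordinary least squares to observations

$$y_i=\sum_{\alpha\in\Lambda}\vartheta_\alpha \boldsymbol x_i^{\alpha}+h(\boldsymbol x_i)+\epsilon_i,\qquad \boldsymbol x_i\in[0,1]^s,\quad s\ge2, \tag{1.1}$$

with uncorrelated errors of mean zero and equal variance. The finite set $\Lambda\subset\mathbb N_0^s$ is *hierarchical*: $\alpha\in\Lambda$ and $\beta\le\alpha$ imply $\beta\in\Lambda$. Its $p=|\Lambda|$ monomials span a space $V$. The misspecification $h$ belongs to

$$\mathcal H=\Big\{h\in\mathcal F:\int gh=0\text{ for all }g\in V\Big\},\qquad \mathcal F=\otimes^s\mathcal W_1,$$

where $\mathcal W_1$ is the Sobolev space on $[0,1]$ with $\|f\|^2=(\int f)^2+\int f'^2$.

Identify a design with its empirical measure $\xi$. Let $\Pi_\xi h\in V$ be the least squares fit to $h$, and let $M_\xi$ be the operator on $V$ with $\int gM_\xi\tilde g=\xi(g\tilde g)$. Yue and Hickernell (1999) showed that the worst-case integrated mean squared error of an $N$-run design is a multiple of $J(\xi;r)=rJ_{\rm v}+(1-r)J_{\rm b}$. Here $r\in[0,1]$ weighs noise against misspecification, and

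$$J_{\rm v}(\xi)=N^{-1}\operatorname{tr}M_\xi^{-1},\qquad J_{\rm b}(\xi)=\sup\{\|\Pi_\xi h\|_2^2:\ h\in\mathcal H,\ \|h\|\le1\}. \tag{1.2}$$

Both are taken to be infinite if $M_\xi$ is singular. A minimizer of the bias discrepancy $J_{\rm b}$ is an *all-bias design*. Let $\Xi_n$ be the set of designs with at most $n$ runs, and put $\mathrm{Eff}(\xi;r)=\inf_{\Xi_n}J(\cdot\,;r)/J(\xi;r)$.

Designing against bias goes back to Box and Draper (1959). Huber (1975) and Wiens (1992) treated $L_2$ classes of departures, for which discrete designs have infinite loss. The kernel formulation removes that difficulty. Its authors observed numerically that all-bias designs change little with the model, and suggested using one when the model is not known in advance. They left open how efficiency depends on the number of runs, the order of the model and the dimension.

Later work gives sufficient conditions. Hickernell and Liu (2002) bounded aliasing in terms of discrepancy. Migliorati and Nobile (2015) and Chkifa et al. (2015) gave run sizes that make polynomial least squares stable at low-discrepancy and at random points. Temlyakov (2018) constructed point sets that discretize the norms of many trigonometric spaces at once. For the location model, $\inf J_{\rm b}$ has the order $n^{-2}(\log n)^{s-1}$ familiar from Roth (1954) and Chen and Skriganov (2002). An efficiency statement needs more, namely a lower bound on $J_{\rm b}$ over all designs that is sharp as the model grows. We know of no earlier bound of this kind.

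Three quantities appear in our results. Put $L=\log n$ and $S=\{1,\dots,s\}$. For $u\subseteq S$ let $v_u(\alpha)=\prod_{k\in u}(1+\alpha_k)$, and write $v=v_S$. The first two quantities are

$$W(\Lambda)=\max_{\alpha\in\Lambda}\ \max_{u\subsetneq S}\ v_u(\alpha)^2L^{s-1-|u|},\qquad p_n=n^{1/3}L^{-(s-2)/6}. \tag{1.3}$$

The third, $\chi(\Lambda)$, is the least number of boxes $\{\beta:1+\beta_k\le s(1+\alpha_k),\ k\in S\}$, with $\alpha\in\Lambda$, that cover $\Lambda$.

Call $\Lambda$ *convex* if it consists of the lattice points of a convex set. In that case $\chi=1$: if $d_k$ is the largest degree in factor $k$, then $(\lfloor d_k/s\rfloor)_k\in\Lambda$. For any hierarchical model $\chi\le(1+\log_2p)^{s-1}$, as one sees by taking the maximal $\alpha$ among those for which every $1+\alpha_k$ is a power of two.

For fixed $s$ and $K$, large $n$ and $p\le Kp_n$, Theorems 1 and 2 give

$$c\,\frac{W(\Lambda)}{n^2}\ \le\ \inf_{\Xi_n}J_{\rm b}\ \le\ J_{\rm b}(\xi_n^*)\ \le\ C\chi(\Lambda)\frac{W(\Lambda)}{n^2}, \tag{1.4}$$

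where the design $\xi_n^*$ does not depend on $\Lambda$. Theorem 3 shows that no design serves all convex models once their permitted size is of larger order than $p_n$. Thus a model-free all-bias design exists up to a sharp threshold, which lies far below the run size.

## 2. Development of the Basic Tools

Constants $c,C>0$ may change from line to line. They depend only on $s$, and on $K$ where it occurs, as does the meaning of "$n$ large". We write $\|\cdot\|_*$ for the dual norm of $\mathcal F$ and $\omega=\xi-d\boldsymbol x$. The space $\mathcal F$ is an algebra: $\|fg\|\le C\|f\|\|g\|$. The normal equations give

$$|\omega(gh)|=|\xi(g\,\Pi_\xi h)|\le\|M_\xi g\|_2\,J_{\rm b}^{1/2}\|h\|,\qquad g\in V,\ h\in\mathcal H. \tag{2.1}$$

Let $\mathcal P_d$ be the univariate polynomials of degree at most $d$, with the $L_2$ norm, and let $\mathcal P_\alpha=\otimes_k\mathcal P_{\alpha_k}$. Let $\mathcal H_b$ be the subspace of $\mathcal W_1$ that is $L_2$-orthogonal to $\mathcal P_{b-1}$, with $\mathcal H_0=\mathcal W_1$. Bounds for linear maps between Hilbert spaces will be applied to tensor products without comment.

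Put $x=\sin^2(\theta/2)$, so that polynomials in $x$ are even trigonometric polynomials in $\theta$. For $D\ge1$ let

$$\Delta=|\sin\theta|+1/D,\qquad \ell=\Delta/D .$$

Then $\Delta(\theta)\le(1+D|\theta-\theta'|)\Delta(\theta')$. The set $\{x:\ell\le\lambda\}$ has measure at most $C(D\lambda)^2$, and $\|1/\ell\|_2^2\le CD^2\log(2D)$. For $g$ of degree $O(D)$ we use the Bernstein, Markov and Christoffel bounds (see Ditzian and Totik (1987))

$$\|\ell g'\|_2+\|\ell^2g''\|_2\le C\|g\|_2,\qquad \|g\|\le CD^2\|g\|_2,\qquad |g|\le C\ell^{-1/2}\|g\|_2 . \tag{2.2}$$

Let $|\cdot|_q$ be the $L_q(d\theta)$ norm. For trigonometric polynomials $P$ of degree $O(D)$ and $|\gamma|\le4$,

$$|\Delta^\gamma \partial_\theta P|_q\le CD|\Delta^\gamma P|_q,\quad |\Delta^\gamma P|_\infty\le CD^{1/q}|\Delta^\gamma P|_q,\quad |\Delta^{\gamma+1}P|_2\le C|\Delta^\gamma P\sin\theta|_2 . \tag{2.3}$$

The first two follow by reproducing $P$ with a smooth kernel of size $O(D(1+D|\theta|)^{-10})$. The third follows from the second, because $\{|\sin\theta|\le c/D\}$ carries at most half of the norm.

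Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\psi_j(x)=\int_0^x\phi_{j+1}$. Then $\psi_j$ is a combination of $\phi_j$ and $\phi_{j+2}$ that vanishes at $0$ and $1$. Legendre's equation gives

$$\psi_j=-\frac{x(1-x)\phi_{j+1}'}{(j+1)(j+2)},\qquad \int\frac{\psi_i\psi_j}{x(1-x)}=\frac{\delta_{ij}}{(j+1)(j+2)}. \tag{2.4}$$

Finally, let $\kappa_a=\{\sin(a\theta/2)/(a\sin(\theta/2))\}^2\in\mathcal P_{a-1}$. It satisfies $0\le\kappa_a\le\min(1,1/(a^2x))$, and $\kappa_a\ge c$ for $|\theta|\le3/a$. Hence $\int\kappa_a^j\asymp a^{-2}$ for fixed $j\ge2$. If $a'$ divides $a$, then $\kappa_a/\kappa_{a'}$ is a polynomial with values in $[0,1]$.

## 3. One Design for All Small Models

**Theorem 1.** *Fix $K\ge1$. For large $n$ there is a digital net $\xi_n^*$ with $2^{\lfloor\log_2n\rfloor}$ runs such that, for every hierarchical model with $p\le Kp_n$,*

$$J_{\rm b}(\xi_n^*)\le C\chi(\Lambda)W(\Lambda)/n^2,\qquad J_{\rm v}(\xi_n^*)\le Cp/n .$$

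**Proof.** We may take $n=2^m$. Let $\varepsilon_a(x)$ be $1$ or $-1$ according as the $a$th binary digit of $x$ is $0$ or $1$. For $k=\sum_i2^{a_i-1}$ with $a_1>a_2>\cdots$, the Walsh function is $w_k=\prod_i\varepsilon_{a_i}$. We call the $a_i(k)$ the digits of $k$, and set missing ones equal to zero.

For each order $\varrho$, Dick (2008) constructs digital nets of $2^m$ points with the following property. The net average of a product Walsh function $w_{\boldsymbol k}$ is $1$ on a group $\mathcal D$ under digitwise addition $\oplus$, and is $0$ otherwise. Moreover, for an integer $t=t(\varrho,s)$,

$$\sum_{l\in S}\sum_{i\le j}a_i(k_l)>jm-t,\qquad \boldsymbol 0\ne\boldsymbol k\in\mathcal D,\quad 1\le j\le\varrho. \tag{3.1}$$

Take $R=8s(3s+2)$ and $\varrho=48s(R+1)+1$.

Write $a=(a_1(k_l))_l$ and $b=(a_2(k_l))_l$, with coordinate sums $|a|$ and $|b|$. By (3.1) with $j=1$ and a dimension count, at most $2^{|a|-m+t}$ nonzero elements of $\mathcal D$ have a given $a$. At most $2^{(|b|-m+t)_+}$ have a given pair $(a,b)$.

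The main task is to prove that, if $v(\alpha)\le n^{3/8}$, $g\in\mathcal P_\alpha$ and $\|g\|_2=1$, then

$$\|g\omega\|_*^2\le Cn^{-2}\max_{u\subsetneq S}v_u(\alpha)^2L^{s-1-|u|}. \tag{3.2}$$

*Step 1: orthogonality.* We have $\omega=\sum_{\boldsymbol 0\ne\boldsymbol k\in\mathcal D}w_{\boldsymbol k}$. Let $E_a$ be the projection onto the Walsh functions with leading digits $a$. Poincaré's inequality gives

$$\|E_af\|_2\le C2^{-|a|}\|f\|. \tag{3.3}$$

Hence the terms with $|a|>3m$ have total dual norm at most $Cm^{s-1}n^{-2}$. Since $\|g\|\le Cn^{3/4}$, they contribute $O(1/n)$ to $\|g\omega\|_*$. Let $\mathcal D_0$ be the set of remaining indices. It has at most $n^{3s}$ elements.

Put $i_l=\lceil\log_2((1+\alpha_l)^2n^{1/(8s)})\rceil$, so that $|i|\le7m/8+s$. On each dyadic box with sides $2^{-i_l}$, let $\bar g$ be a Taylor polynomial of $g$ of degree $R-1$. Markov's inequality and $\|g\|_\infty\le n$ give $\|g-\bar g\|_\infty\le Cn^{-3s-1}$. Every Walsh index occurring in $\bar g$ has fewer than $R$ digits beyond $i_l$ in coordinate $l$.

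In one variable, let $\tilde w_k=\int_0^xw_k$ for $k\ge1$, and $\tilde w_0=0$. For $k\ne k'$ we have $\langle w_k,w_{k'}\rangle_*=\int\tilde w_k\tilde w_{k'}$. Fine's (1949) formula

$$\tilde w_k=2^{-a_1-1}w_k\Big(\varepsilon_{a_1}-\sum_{j\ge1}2^{-j}\varepsilon_{a_1+j}\Big)$$

shows that this vanishes unless $k$ and $k'$ differ in at most two digits. This orthogonality is the device of Chen and Skriganov (2002).

Suppose $\langle\bar gw_{\boldsymbol k},\bar gw_{\boldsymbol k'}\rangle_*\ne0$ for distinct $\boldsymbol k,\boldsymbol k'\in\mathcal D_0$. Then $\boldsymbol k\oplus\boldsymbol k'$ has at most $2R+2$ digits beyond $i_l$ in each coordinate, and none exceeds $3m$. Its sum in (3.1) with $j=\varrho$ is thus at most $\varrho(7m/8+s)+6s(R+1)m$. This contradicts (3.1) for large $m$. Therefore

$$\|g\omega\|_*^2\le C\sum_{\boldsymbol k\in\mathcal D_0}\|gw_{\boldsymbol k}\|_*^2+Cn^{-2}. \tag{3.4}$$

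*Step 2: one variable.* Let $g\in\mathcal P_{D-1}$, $a=a_1(k)$ and $b=a_2(k)$. Take a nonnegative smooth partition of unity $\zeta_\lambda$, indexed by powers of two $\lambda\in[c/D^2,C/D]$, with $\zeta_\lambda$ supported where $\ell\asymp\lambda$ and $|\zeta_\lambda^{(j)}|\le C\lambda^{-j}$. Put $g_\lambda=\zeta_\lambda g$ and $N_\lambda^2=\sum_{j=0}^2\lambda^{2j}\|g_\lambda^{(j)}\|_2^2$. By (2.2) and the size of the supports,

$$\sum_\lambda N_\lambda^2\le C\|g\|_2^2,\qquad \|g_\lambda^{(j)}\|_1\le CD\lambda^{1-j}N_\lambda .$$

Let $\|f\|\le1$ and $k\ge1$. If $\lambda\le2^{-a}$, then $|\int g_\lambda fw_k|\le CD\lambda N_\lambda$. For the other $\lambda$, integrate by parts, using $|\tilde w_k|\le2^{-a}$. The terms containing $f'$ together contribute at most $2^{-a}\|g\|_2$. Each remaining term $\int\tilde w_kg_\lambda'f$ is at most $C2^{-a}DN_\lambda$ in modulus.

If $b\ge1$, the primitive of $\tilde w_k$ is bounded by $2^{-a-b}$ and vanishes at $0$ and $1$. A second integration by parts then gives the bound $C2^{-a-b}D\lambda^{-1}N_\lambda$.

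Put $z_\lambda=\min(2^a\lambda,1,2^{-b}/\lambda)$. The Cauchy–Schwarz inequality yields

$$\|gw_k\|_*^2\le C4^{-a}\{\|g\|_2^2+D^2Q_{a,b}(g)\},\qquad Q_{a,b}(g)=\Big(\sum_\lambda z_\lambda\Big)\sum_\lambda z_\lambda N_\lambda^2 .$$

This is trivially true for $k=0$ as well. Summing geometric series shows that these nonnegative quadratic forms satisfy

$$\sum_aQ_{a,a-\gamma}(g)\le C(1+\gamma)^2\|g\|_2^2,\qquad Q_{a,b}(g)\le CD^44^{-b}\|g\|_2^2. \tag{3.5}$$

*Step 3: summation.* Taking tensor products,

$$\|gw_{\boldsymbol k}\|_*^2\le C4^{-|a|}\sum_{u\subseteq S}v_u(\alpha)^2\Big(\bigotimes_{l\in u}Q_{a_l,b_l}\Big)(g),$$

with the $L_2$ form in the coordinates outside $u$. Put $e=|a|-m+t>0$ and $\gamma=a-b$. By (3.1) with $j=2$, we have $|\gamma|\le2e$.

Let $u\ne S$. Given $e$ and $(a_l)_{l\in u}$, there are $O(m^{s-1-|u|})$ choices of $a$, and at most $2^e$ indices $\boldsymbol k$ for each. By the first part of (3.5), this $u$ contributes to (3.4) at most

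$$Cn^{-2}v_u(\alpha)^2m^{s-1-|u|}\sum_e2^{-e}(1+e)^{3s}.$$

For $u=S$, use the second part of (3.5), together with $|a|\ge|b|$ and $|a|+|b|>2m-t$. Each pair $(a,b)$ contributes at most $Cv(\alpha)^62^{(|b|-m)_+}4^{-|a|-|b|}\le Cv(\alpha)^6n^{-4}$. There are $O(m^{2s})$ pairs, so the total is $O(v(\alpha)/n^2)$. Since $v\le\max_{u\subsetneq S}v_u^2$, (3.2) follows.

*Step 4: least squares.* Split the Legendre expansion of $g\in V$ into $\chi$ orthogonal pieces, one for each covering box. Then (3.2) gives $\|g\omega\|_*^2\le C\chi Wn^{-2}\|g\|_2^2$.

By (2.2) and the bound on $\|1/\ell\|_2$, the algebra norm $\sum_{u\subseteq S}\|\partial_ug\|_1$ is at most $C\chi^{1/2}pL^{s/2}\|g\|_2$. The design is a $(t,m,s)$-net, so its star discrepancy is $O(L^{s-1}/n)$ (Niederreiter (1992)). The Koksma–Hlawka inequality gives

$$|\omega(g^2)|\le Cp^2L^{3s}n^{-1}\|g\|_2^2\le\tfrac12\|g\|_2^2 .$$

Hence $J_{\rm v}\le2p/n$. For $g=\Pi_\xi h$ we get $\|g\|_2^2\le2\xi(g^2)=2\omega(gh)\le2\|g\omega\|_*\|h\|$, which is the bound on $J_{\rm b}$. ∎

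## 4. Lower Bounds for Arbitrary Designs

The lower bound comes from a thin region at the boundary of the cube. A polynomial can concentrate there, and a uniform design has few runs there. We must show that moving more runs into the region creates more bias than it removes. The next three lemmas do this by writing test functions as sums of products $gh$, in the spirit of the weak factorization of Coifman, Rochberg and Weiss (1976).

**Lemma 1.** *Let $D=d+1$. Suppose $\sigma\in\mathcal W_1^*$ satisfies $|\sigma(gh)|\le\|g\|_2\|h\|$ for $g\in\mathcal P_d$ and $h\in\mathcal H_{d+1}$. Then $|\sigma(F)|\le CD^2\|F\|_1$ for every $F\in\mathcal P_{6D}$ with $\int F=0$. If the hypothesis holds for $h\in\mathcal H_d$, the condition $\int F=0$ may be dropped.*

**Proof.** Let $g_0=\sum_jj^{-1/2}(\sin j\theta/\sin\theta)^2$, summed over powers of two with $2j-2\le d$. Then $g_0\in\mathcal P_d$ and $g_0\asymp\Delta^{-3/2}$. By the Fejér–Riesz theorem, $g_0=|G(z)|^2$ for $z=e^{i\theta}$, where $G$ is a real polynomial of degree at most $d$ with no zeros in $|z|\le1$. Put

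$$B=z^dG(1/z)/G(z),\qquad g_1=g_0\operatorname{Re}B=\operatorname{Re}\{z^dG(1/z)^2\}\in\mathcal P_d .$$

The function $B$ is analytic in the disc and unimodular on the circle. So $|g_1|\le g_0$ and $\|g_i\|_2\le CD^{1/2}$.

By the Hahn–Banach theorem, $g_i\sigma=P_i\,dx+e_i$ with $P_i\in\mathcal P_d$ and $\|e_i\|_*\le CD^{1/2}$. The polynomial $E=g_1P_0-g_0P_1$ therefore satisfies $E\,dx=g_0e_1-g_1e_0$. We apply this identity to $E\sin^5\theta$, $0\le\theta\le\pi$.

Put $E^*=E\sin^3\theta$. By (2.3),

$$|g_i\sin^2\theta|+D^{-1}|\partial_\theta(g_i\sin^2\theta)|\le C\sin^{1/2}\theta .$$

Since $\int f'^2dx=2\int_0^\pi(\partial_\theta f)^2d\theta/\sin\theta$, it follows that $\|g_iE\sin^5\theta\|\le CD|E^*|_2$. Thus $|E^*|_2^2\le CD^{3/2}|E^*|_2$, and by (2.3),

$$|E/g_0^2|_2\le C|\Delta^3E|_2\le CD^{3/2}.$$

Let $\rho_i=P_i/g_0$. The function $\bar B\rho_i=z^{-d}P_i/G(1/z)^2$ has no positive frequencies, and

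$$\bar BE/g_0^2=\tfrac12\rho_0+\tfrac12\bar B(\bar B\rho_0)-\bar B\rho_1 .$$

So the positive-frequency part of the real function $\rho_0$ has norm $O(D^{3/2})$. If $\lambda$ is the mean of $\rho_0$ on the circle, then $|\rho_0-\lambda|_2\le CD^{3/2}$. Applying (2.3) to $P_0-\lambda g_0$ gives $|\rho_0-\lambda|_\infty\le CD^2$.

If $\int F=0$, then

$$\sigma(F)=\int(\rho_0-\lambda)F\,dx+e_0(F/g_0).$$

Write $(F/g_0)'=P/g_0^2$, so that $P\sin\theta=2(g_0\partial_\theta F-F\partial_\theta g_0)$. By (2.3),

$$\|(F/g_0)'\|_2\le C|\Delta^{5/2}P\sin\theta|_2\le CD|\Delta F|_2\le CD|F\sin\theta|_2\le CD^{3/2}\|F\|_1 .$$

Also $|\int F/g_0|\le C\|F\|_1$. This proves the first assertion. For the second, subtract $(\int F)\phi_d^2$ from $F$ and use $|\sigma(\phi_d^2)|\le\|\phi_d\|\le CD^2$. ∎

We also need a reproducing formula. Applying the de la Vallée Poussin kernel to the odd trigonometric polynomial $F\sin\theta$ gives

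$$F=\int U(\cdot,y)F(y)\,dy\quad(F\in\mathcal P_N),\qquad U(\cdot,y)\in\mathcal P_{2N},\quad\|U(\cdot,y)\|_1\le C. \tag{4.1}$$

**Lemma 2.** *Let $\mathcal N$ be the norm of the bilinear form $\omega(gh)$ on $(\otimes_k\mathcal A_k)\times(\otimes_k\mathcal B_k)$, where each factor is a space $\mathcal P_j$ or $\mathcal H_j$. If $b\le a$, replacing one pair $(\mathcal A_k,\mathcal B_k)=(\mathcal P_a,\mathcal H_b)$ by $(\mathcal P_a,\mathcal P_{2b+2})$ multiplies $\mathcal N$ by at most $C(1+b)^2$.*

**Proof.** Put $\gamma=3b+3$ and $N=C_0\gamma$, where $C_0$ is a large absolute integer.

Suppose first that $a<8N$. Apply (4.1) to $gh$ in coordinate $k$. For fixed $y$, the functional $F\mapsto\omega(F(x^k)g(y,\cdot)h(y,\cdot))$ satisfies the second hypothesis of Lemma 1, with $d=a$, up to the factor $\mathcal N\|g(y,\cdot)\|\|h(y,\cdot)\|$. These are the norms of the remaining tensor factors. Integration over $y$ gives the bound $C(1+a)^2\mathcal N$, which suffices.

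Now let $a\ge8N$, and put $t_j=\cos j\theta$. For univariate $g\in\mathcal P_a$, a smooth Fourier multiplier gives $g=g^0+2\operatorname{Re}g^+$, where $g^0\in\mathcal P_{\lfloor a/2\rfloor}$ and $g^+$ has frequencies in $[a/4,a]$. With $D=a$ we have $\|g\|_2\asymp|\Delta^{1/2}g|_2$ by (2.3). The decay of the multiplier's kernel then gives $\|g^+\|_2\le C\|g\|_2$.

Put $G=g^0-2\operatorname{Re}(z^{-2N}g^+)\in\mathcal P_{a-2N}$. Then

$$g=t_NR_1g+t_{2N}R_2g,\qquad R_1g=4\operatorname{Re}(z^{-N}g^+)+2t_NG,\qquad R_2g=-G .$$

Both operators map $\mathcal P_a$ into $\mathcal P_{a-N}$, with norms bounded independently of $C_0$.

Let $r_j$ be the $L_2$ projection of $t_{jN}$ onto $\mathcal P_\gamma$, $j=1,2$. We have $|\int t_{jN}t_i\,dx|\le CN^{-2}$ for $i\le\gamma$, and the cosine coefficients of $\phi_i$ have absolute sum $\sqrt{2i+1}$. Hence $\|r_j\|_\infty\le C/C_0^2$.

Put $\tau_j=t_{jN}-r_j$. For large $C_0$, the map $g\mapsto\sum_j\tau_jR_jg$ sends $\mathcal P_a$ to itself and is within $1/2$ of the identity. Composing with its inverse gives $g=\sum_j\tau_j\tilde R_jg$ with bounded $\tilde R_j$. Thus

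$$gh=\sum_j(\tilde R_jg)(\tau_jh).$$

Since $\tau_j$ is bounded and orthogonal to $\mathcal P_\gamma$, the map $h\mapsto\tau_jh$ sends $\mathcal P_{2b+2}$ into $\mathcal H_b$. Its norm is at most $C(1+b)^2$ by (2.2). Apply these operators in coordinate $k$. ∎

**Lemma 3.** *Suppose $A=J_{\rm b}(\xi)^{1/2}\le cp^{-2}$ with $c$ small. Let $\alpha$ be a maximal element of $\Lambda$.*

*(i) For $g\in\mathcal P_\alpha$, $\ \|M_\xi g-g\|_2\le Cp^2A\|g\|_2\le\|g\|_2$.*

*(ii) Let $u\subsetneq S$, $\bar u=S\setminus u$ and $q=v_u(\alpha)$. Let $\kappa=\prod_{k\in u}\kappa_{a_k}(x^k)$, where $a_k$ is the largest power of two with $4(a_k-1)\le\alpha_k$. If $f\in\mathcal F$ depends only on $\boldsymbol x^{\bar u}$ and vanishes outside $[1/4,3/4]^{\bar u}$, then*

$$|\omega(\kappa^4f)|\le CAq^{-1}\|f\|+Cp^2Aq^{-2}\|f\|_2 .$$

**Proof.** Let $m^*$ be the maximum of $\|M_\xi g\|_2/\|g\|_2$ over all maximal $\alpha$ and all $g\in\mathcal P_\alpha$. By (2.1), the form $\omega(gh)$ has norm at most $A^*=m^*A$ on $\mathcal P_\alpha\times\mathcal H$. Note that $\otimes_k\mathcal H_{b_k}\subset\mathcal H$ whenever $b\notin\Lambda$. We derive two estimates from this.

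The first is

$$|\omega(F)|\le CA^*v(\alpha)^2\|F\|_1,\qquad F\in\mathcal P_{2\alpha+2}. \tag{4.2}$$

By (4.1) it suffices to treat products $\prod_kU(x^k,y^k)$. Split each factor into a constant and a part of mean zero. Since $\omega(1)=0$, only products with a mean-zero factor remain, say in coordinate $k$. Let $b$ be $\alpha$ increased by one in that coordinate. Then $b\notin\Lambda$, and Lemma 1, applied in each coordinate in turn, gives (4.2).

For the second, let $b\notin\Lambda$ and $\mathcal I=\{k:b_k\le\alpha_k\}$. Lemma 2 gives

$$|\omega(gh)|\le CA^*v_{\mathcal I}(b)^2\|g\|_2\|h\|_{\mathcal I},\qquad g\in\mathcal P_\alpha,\quad h\in\bigotimes_{k\in\mathcal I}\mathcal P_{2b_k+2}\otimes\bigotimes_{k\notin\mathcal I}\mathcal H_{b_k}, \tag{4.3}$$

where $\|\cdot\|_{\mathcal I}$ is the norm of the last space.

Next we assign a point $b(\beta)\notin\Lambda$ to each $\beta\in\Lambda$ with $\beta\not\le\alpha$. In coordinate $k$ use the grid $\{0,1,2,4,\dots\}\cup\{\alpha_k,\alpha_k+1\}$, and round $\beta$ down to a grid point $\beta^-\in\Lambda$. Since $\alpha$ is maximal, $\max(\beta^-,\alpha)\notin\Lambda$. Walk upwards from $\beta^-$ to this point by single grid steps, and let $b(\beta)$ be the first point outside $\Lambda$.

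For $b=b(\beta)$ we have $\beta\le2b$, $\lfloor b/2\rfloor\in\Lambda$, and $b_k\le\beta_k$ for $k\notin\mathcal I$. The boxes $\prod_k[\lfloor b_k/4\rfloor,\lfloor b_k/2\rfloor]$ have bounded overlap, and each contains at least $cv(b)$ elements of $\Lambda$. Summing over the distinct values of $b$,

$$\sum_bv(b)\le Cp. \tag{4.4}$$

(i) Let $\tilde g\in V$ with $\|\tilde g\|_2=1$. Group its Legendre terms into those with $\beta\le\alpha$ and those with a common value of $b(\beta)$. By (2.2), the group belonging to $b$ has $\|\cdot\|_{\mathcal I}$-norm at most $Cv_{S\setminus\mathcal I}(b)^2$. So (4.2)–(4.4) give $|\omega(g\tilde g)|\le Cp^2A^*\|g\|_2$. Hence $m^*\le1+Cp^2Am^*$. For small $c$ this gives $m^*\le2$, and (i) follows.

(ii) Regard $\beta\in\mathbb N_0^{\bar u}$ as an exponent that vanishes on $u$. Put $\psi_\beta=\prod_{k\in\bar u}\psi_{\beta_k}(x^k)$ and $\sigma_\beta=\omega(\kappa^4\psi_\beta)$. If $\beta\notin\Lambda$, then $\psi_\beta\in\mathcal H$. The mixed derivatives of the $\psi_\beta$ are orthonormal, and $\|\kappa^4\|_2\le C/q$. Hence

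$$\sum_{\beta\notin\Lambda}\sigma_\beta^2\le CA^2q^{-2}. \tag{4.5}$$

We claim that

$$\sum_{\beta\in\Lambda}v(\beta)^2\sigma_\beta^2\le C(p^2Aq^{-2})^2. \tag{4.6}$$

Let $F=\sum_{\beta\in\Lambda}c_\beta v(\beta)\psi_\beta$ with $\sum c_\beta^2=1$, and group its terms as before. By (2.4), each group has $L_2$ norm at most $C$. By (4.2), the group with $\beta\le\alpha$ contributes at most $Cp^2Aq^{-2}$ to $\omega(\kappa^4F)$.

For a group $F_b$ we have $u\subseteq\mathcal I$. Define $\tilde\kappa$ like $\kappa$, with $b$ in place of $\alpha$. Apply (4.3) to $g=\kappa^4/\tilde\kappa$ and $h=\tilde\kappa F_b$. Here $\|g\|_2\le\|\kappa^3\|_2\le C/q$ and $\|h\|_{\mathcal I}\le Cv_{S\setminus\mathcal I}(b)/v_u(b)$. Therefore

$$|\omega(\kappa^4F_b)|\le CAq^{-1}v(b)\,v_{\mathcal I\setminus u}(b)\le CAq^{-2}p\,v(b),$$

since $v_{\mathcal I\setminus u}(b)\le v_{\bar u}(\alpha)\le p/q$. Now (4.4) proves (4.6).

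Finally, expand $f=\sum f_\beta\psi_\beta$. Then $\sum f_\beta^2\le\|f\|^2$. By (2.4) and the support of $f$, also $\sum f_\beta^2/v(\beta)^2\le C\|f\|_2^2$. Combine these bounds with (4.5) and (4.6). ∎

The next lemma is the usual fooling-function form of Roth's argument; see Dũng, Temlyakov and Ullrich (2018).

**Lemma 4.** *Given at most $Y$ points of $[0,1]^j$, where $Y\ge2$, there is a function $0\le f\le1$ that vanishes at these points and outside $[1/4,3/4]^j$, with $\int f\ge c$ and $\|f\|\le CY(\log Y)^{-(j-1)/2}$.*

**Proof.** Choose the least $i$ with $2^i\ge4^jY$. There are $\asymp i^{j-1}$ shapes of dyadic boxes of volume $2^{-i}$ that tile the middle cube. For each shape, at least half of the boxes have no point in their interior. Sum the product tents of height one on these boxes, and average over the shapes. The mixed derivatives of the tents are orthogonal Haar functions of height $2^{i+j}$, which gives the bound on $\|f\|$. ∎

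**Theorem 2.** *Fix $K\ge1$. For large $n$, every hierarchical model with $p\le Kp_n$ and every $\xi\in\Xi_n$ satisfy*

$$J_{\rm b}(\xi)\ge cW(\Lambda)/n^2,\qquad J_{\rm v}(\xi)\ge4^{-s}p/n .$$

*Consequently $\mathrm{Eff}(\xi_n^*;r)\ge c/\chi(\Lambda)$ for all these models and all $r\in[0,1]$.*

**Proof.** By (1.3), $Wp^4\le p^6L^{s-2}+p^4L^{s-1}\le Cn^2$. So the first bound holds unless $p^2A$ is smaller than a constant of our choice, which we now assume.

Choose $u$ and a maximal $\alpha$ attaining $W$, and take $q$ and $\kappa$ as in Lemma 3. By part (i), $\xi(\kappa^2)\le Cq^{-2}$. For a small constant $\delta$, at most $Y=Cn/(\delta q^2)$ runs therefore have $\kappa^2\ge\delta$. Note that $\log Y\asymp L$. Apply Lemma 4 to the $\bar u$-coordinates of these runs. Then

$$\xi(\kappa^4f)\le\delta\,\xi(\kappa^2)\le C\delta q^{-2},\qquad\int\kappa^4f\ge cq^{-2}.$$

Fix $\delta$ so that $|\omega(\kappa^4f)|\ge cq^{-2}$. Part (ii) gives

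$$cq^{-2}\le CAq^{-3}nL^{-(s-1-|u|)/2}+Cp^2Aq^{-2}.$$

The last term can be absorbed on the left, and $A^2\ge cW/n^2$ follows.

For the variance, let $t_\beta$ be the product Chebyshev polynomial of degree $\beta$, so that $|t_\beta|\le1$. Comparison of leading coefficients gives $|\int t_\beta\phi_\beta|\ge2^{-s}$. By the Cauchy–Schwarz inequality, $4^{-s}\le\xi(t_\beta^2)\int\phi_\beta M_\xi^{-1}\phi_\beta$. Sum over $\beta\in\Lambda$. The efficiency bound now follows from Theorem 1. ∎

**Remark 1.** The competing designs in Theorem 2 need not be uniform. Lemma 3 derives the necessary uniformity from the smallness of the bias alone.

## 5. Models Beyond the Threshold

Let $\Lambda_d$ be the convex model consisting of the polynomials of degree at most $d$ in the first factor. The misspecification still depends on all $s$ factors.

**Theorem 3.** *Let $n$ be large, $1\le T\le n^{1/100}$ and $d=\lfloor Tp_n\rfloor$.*

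*(i) For the model $\Lambda_d$, $\ \inf_{\Xi_n}J_{\rm b}\le Cp_n^{-4}$.*

*(ii) Every $\xi\in\Xi_n$ has $\mathrm{Eff}(\xi;0)\le CT^{-2/5}$ for some model $\Lambda_j$ with $j\le d$.*

**Proof of (i).** Define $\ell$ with $D=d+1$.

*Step 1: a weighted Poincaré inequality.* We show that

$$\|h/\ell\|_2\le C\|h\|,\qquad h\in\mathcal H_{d+1}. \tag{5.1}$$

If $h(0)=h(1)=0$, then $h$ is a series in the $\psi_j$ with $j>d$, and (2.4) applies.

In general, $\int h\kappa_a^2=0$ for some $a\asymp D$. Together with $|h(x)-h(0)|\le\sqrt x\|h\|$, this gives $|h(0)|\le C\|h\|/D$. The same holds at $1$. The polynomial $h_0=(2D)^{-1}\sum_{j=D}^{3D-1}\phi_j/\phi_j(0)$ lies in $\mathcal H_{d+1}$ and has $h_0(0)=1$, $h_0(1)=0$ and $\|h_0\|_2\le C/D$. Hence $\|h_0\|+\|h_0/\ell\|_2\le CD$. Subtracting multiples of $h_0(x)$ and $h_0(1-x)$ reduces (5.1) to the first case.

*Step 2: the design.* At the cost of constants, we may take $n$ to be a power of two and allow $2n$ runs. Let $\eta\asymp p_n^{-2}$ be a power of two, so that $L^{s-2}/\eta\asymp n^2\eta^2$ and $D^2\eta\asymp T^2$. Put $B=n^{1/30}$, and let $c_0$ be a small constant. Partition $[0,1]$ into the maximal dyadic intervals $I$ on which

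$$|I|\le\max\{\ell/B,\ \min(\eta,c_0\ell)\}.$$

Then $|I|$ is comparable with the right side throughout $I$, and $|I|\le c_0\ell$. Let $x_I$ be the midpoint of $I$, and put $\mu_I=\max(|I|,\eta)$. Call $I$ *wide* if $|I|>\eta$, and *narrow* otherwise.

In the slab $I\times[0,1]^{s-1}$ place $n\mu_I$ runs, forming an affine copy of a scrambled base 2 net with bounded quality parameter. Scramble independently in different slabs. If $I$ is narrow, move the first coordinate of these runs to $x_I$.

On a wide interval, $|I|\le\ell/B$. If $|I|<\eta$, then $|I|\asymp\ell\le C\eta$ on $I$, and there are $O(D^2\eta)$ such intervals. So the number of runs is at most $n+CT^2\eta n\le2n$. More generally, at most $CD^2B^2\mu$ intervals have $\mu_I=\mu$, whence

$$\sum_I\mu_I^{-3/2}\le CD^2B^2\eta^{-1/2}. \tag{5.2}$$

*Step 3: different slabs have nearly orthogonal errors.* For a scrambled $(t,m,j)$-net with $N=2^m$ points, let $\nu$ be the counting measure minus $N\,d\boldsymbol x$. Owen (1998) proves that

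$$\mathbb E\,\nu(f)^2\le C(t,j)\,N\sum_{|a|>m-t}\|E_af\|_2^2 .$$

By (3.3), and since $E_a$ has rank at most $2^{|a|}$,

$$\mathbb E\,\nu(f)^2\le CN^{-1}m^{j-1}\|f\|^2,\qquad \mathbb E\|\nu\|_*^2\le Cm^{j-1}. \tag{5.3}$$

Condition each net on an event of probability at least $1/2$ on which $\|\nu\|_*^2\le CL^{s-1}$, and on which the projection to the last $s-1$ coordinates has squared norm at most $CL^{s-2}$. This preserves independence and at most doubles the bounds in (5.3).

Let $\nu_I$ be the image of $\nu$ in the slab, after the move if $I$ is narrow. Put $\nu_I'=|I|^{-1}(x^1-x_I)\nu_I$, which is zero for narrow $I$. Pulled back from the slab to the cube, $f-f(x_I,\cdot)$ has norm at most $C|I|^{1/2}\|f\|$. Hence $\|\nu_I\|_*^2\le CL^{s-2}$ and $\|\nu_I'\|_*^2\le CL^{s-1}$.

For $I\ne I'$, independence and (5.3) give

$$\mathbb E\langle\nu_I,\nu_{I'}\rangle_*^2\le CL^{2s}n^{-1}(\mu_I\mu_{I'})^{-1/2},$$

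and likewise for the $\nu_I'$. Consider the Gram matrices of the families $\mu_I^{-1/2}\nu_I$ and $\mu_I^{-1/2}\nu_I'$. By (5.2), their off-diagonal entries have expected sum of squares at most $C\eta^{-2}L^{2s}T^4B^4/(n\eta)\le\eta^{-2}$. So we can fix a realization such that, for all scalars $c_I$,

$$\Big\|\sum c_I\nu_I\Big\|_*^2+L^{-1}\Big\|\sum c_I\nu_I'\Big\|_*^2\le Cn^2\eta^2\sum\mu_Ic_I^2. \tag{5.4}$$

*Step 4: the bias.* Let $Z$ be the counting measure of the design divided by $n$, and let $g\in\mathcal P_d$ have $Z(g^2)\le1$. Each slab has $Z$-mass at least $|I|$, and $\sum_I|I|^2\int_Ig'^2\le Cc_0^2\|g\|_2^2$. For small $c_0$ it follows that $\|g\|_2^2\le4Z(g^2)$ and $\sum\mu_Ig(x_I)^2\le C$.

It therefore suffices to show that $|Z(gh)|\le C\eta$ for $h\in\mathcal H$ with $\|h\|\le1$. Let $\bar h\in\mathcal H_{d+1}$ be the integral of $h$ over the last $s-1$ factors. Since $\int g\bar h=0$,

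$$Z(gh)=\frac1n\sum_I\nu_I(gh)+\sum_{I\ \rm narrow}\Big\{\eta\,(g\bar h)(x_I)-\int_Ig\bar h\Big\}. \tag{5.5}$$

In the first sum, expand $g$ to first order at $x_I$. By (5.4), the constant terms contribute $O(\eta)$. By (2.2), $\sum_{\rm wide}|I|^3g'(x_I)^2\le CB^{-2}$, so the linear terms contribute $O(\eta L^{1/2}/B)$. The remainders contribute at most

$$Cn^{-1}L^{s/2}\sum_{I\ \rm wide}|I|\int_I|g''|\le\frac{CL^{s/2}}{nB}\|\ell^2g''\|_2\|1/\ell\|_2\le\frac{CL^sD}{nB}\le C\eta .$$

In the second sum of (5.5), the intervals with $|I|=\eta$ contribute at most

$$\eta\int|(g\bar h)'|\le\eta\big(\|\ell g'\|_2\|\bar h/\ell\|_2+\|g\|_2\|\bar h'\|_2\big)\le C\eta,$$

by (5.1). On the intervals with $|I|<\eta$ we have $\ell\le C\eta$, so the integrals of $|g\bar h|$ total $O(\eta)$. There also $\bar h(x_I)^2\le C\eta\int_I(\bar h^2/\ell^2+\bar h'^2)$, so $\sum\eta|g\bar h|(x_I)\le C\eta$ by the Cauchy–Schwarz inequality. Thus $J_{\rm b}\le C\eta^2$.

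**Proof of (ii).** Suppose that $\mathrm{Eff}(\xi;0)\ge\epsilon$ for all $\Lambda_j$ with $j\le d$. We may assume $\epsilon\ge1/T$. With a small constant $c_1$, put

$$a=\lfloor c_1\epsilon^{1/4}T^{-1/2}p_n\rfloor,\qquad j=4(a-1),\qquad\lambda=1/(ad).$$

We show that efficiency for $\Lambda_j$ leaves some strip of width about $\lambda$ with too few runs for $\Lambda_d$.

*Step 1: the small model.* Here $W(\Lambda_j)\asymp a^2L^{s-2}$ and $L^{(s-2)/2}/n=p_n^{-3}$. By Theorem 1, the value of $A=J_{\rm b}(\xi)^{1/2}$ for $\Lambda_j$ satisfies

$$A\le C\epsilon^{-1/2}ap_n^{-3}\le Cc_1^2\lambda .$$

In particular $a^2A\le Cc_1^2$, so Lemma 3(i) applies and $\xi(\kappa_a^2)\le Ca^{-2}$.

By (2.1) and the Hahn–Banach theorem, on functions of $x^1$ we have $\kappa_a^4\omega=P\,dx+e$, with $P\in\mathcal P_j$ and $\|e\|_*\le CA/a$. Lemma 3(i) and (2.2) give $\|P\|_2^2=\omega(\kappa_a^4P)-e(P)\le CaA\|P\|_2$. Thus

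$$|\omega(\kappa_a^4f)|\le Cc_1^2a^{-1}(\|f\|_2+\lambda\|f\|),\qquad f\in\mathcal W_1. \tag{5.6}$$

Divide $1/a\le\theta\le2/a$ into $Y=\lfloor d/a\rfloor$ equal arcs, with midpoints $\theta_i$. Each corresponds to an $x$-interval of length $\asymp\lambda$. Let $\tau_i$ be the tent of height one on that interval. Applying (5.6) to $\sum\pm\tau_i$ gives $\sum_i|\omega(\kappa_a^4\tau_i)|\le Cc_1^2Y\lambda$, whereas $\int\kappa_a^4\tau_i\ge c\lambda$. Fix $c_1$ so small that $\xi(\kappa_a^4\tau_i)\ge c\lambda$ for at least three quarters of the $i$.

With $R=\lfloor d/8\rfloor$, put

$$G_i=\kappa_a(\theta)\{\kappa_R(\theta-\theta_i)+\kappa_R(\theta+\theta_i)\}.$$

Then $G_i^4\in\mathcal P_d$ and $G_i^4\ge c\kappa_a^4\tau_i$. Also $0\le G_i\le C\kappa_a(1+d|\theta-\theta_i|)^{-2}$ on $[0,\pi]$, so $\sum_i\xi(G_i^2)\le C\xi(\kappa_a^2)\le CY\lambda$. Hence some $G=G_i$ satisfies

$$\xi(G^4)\ge c\lambda,\qquad\xi(G^2)\le C\lambda. \tag{5.7}$$

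*Step 2: the large model.* Since $\ell(\theta_i)\asymp\lambda$, the decay of $G$ gives $G^2\ell^{-1/2}\le C\lambda^{-1/2}$. By (2.2) and (5.7), $|\xi(G^4g)|\le C\lambda^{1/2}\|g\|_2$ for $g\in\mathcal P_d$. That is, $\|M_\xi G^4\|_2\le C\lambda^{1/2}$ in the model $\Lambda_d$.

At most $Cn\lambda/\delta$ runs have $G^2\ge\delta$, and $\log(n\lambda)\asymp L$. Apply Lemma 4 to their last $s-1$ coordinates, and put $h=f-\int f\in\mathcal H$. For a small constant $\delta$, (5.7) gives

$$\xi(G^4h)\le\delta\,\xi(G^2)-\xi(G^4)\int f\le-c\lambda,\qquad\|h\|\le C\lambda p_n^3 .$$

By (2.1),

$$J_{\rm b}(\xi)\ge c\lambda^{-1}p_n^{-6}\ge c\,\epsilon^{1/4}T^{1/2}p_n^{-4}.$$

Part (i) now gives $\epsilon\le C\epsilon^{-1/4}T^{-1/2}$, which is the assertion. ∎

**Corollary.** *Fix $s\ge2$ and a sequence $P_n\ge1$. The following are equivalent.*

*(a) For all large $n$ there is a design in $\Xi_n$ whose efficiency exceeds a fixed positive constant, for every $r\in[0,1]$ and every convex hierarchical model with at most $P_n$ parameters.*

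*(b) $P_n=O\big(n^{1/3}(\log n)^{-(s-2)/6}\big)$.*

**Proof.** Theorem 2 shows that (b) implies (a). If $P_n/p_n$ is unbounded, Theorem 3(ii), with $T\to\infty$ along a subsequence, contradicts (a). ∎

**Remark 2.** Theorem 3 concerns $r=0$, which is the relevant weight for deterministic computer experiments. Its proof shows that two nested models already conflict.

## 6. Illustrative Examples

**Example 1.** *Full polynomial model with bias.* For total degree $d$ the model is convex, and $\max_\Lambda v_u\asymp(1+d)^{|u|}$. If $d^s=O(p_n)$, then (1.4) gives

$$\inf_{\Xi_n}J_{\rm b}\asymp\frac{(d^2+\log n)^{s-1}}{n^2}.$$

Raising the degree does not change the order of the bias until $d$ passes $\sqrt{\log n}$. The cases $d=0,1,2$ are the three examples of Yue and Hickernell (1999).

**Example 2.** *Interaction model with bias.* Allow all interactions of at most $j\le s-1$ factors, with degree at most $d$ in each factor. Then $\chi\le\binom sj$. If $d^j=O(p_n)$, then

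$$\inf_{\Xi_n}J_{\rm b}\asymp\frac{(d^2+\log n)^{j}(\log n)^{s-1-j}}{n^2}.$$

The design $\xi_n^*$ attains the orders in both examples.

**Example 3.** *One-factor model with bias.* For $\Lambda_d$ and $s=2$, the optimal bias has order $(d^2+\log n)/n^2$ up to $d\asymp n^{1/3}$. By Theorem 3(i), it then remains $O(n^{-4/3})$ at least until $d=n^{1/3+1/100}$. So (1.4) itself fails beyond the threshold. The design that achieves this places extra runs near two faces of the square.

## 7. Summary

We have studied all-bias designs for hierarchical polynomial models in a fixed number $s\ge2$ of factors, with misspecification of mixed smoothness one. For convex models with $O(p_n)$ parameters, the optimal bias discrepancy has order $W(\Lambda)/n^2$. One digital net has efficiency bounded away from zero for all these models and for every weighting of variance against bias. Beyond this size, no design has that property.

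Our constants depend on $s$, so the results do not describe a growing number of factors. We do not know whether the factor $\chi(\Lambda)$ can be removed for general hierarchical models. The threshold for smoother classes of misspecification is also open.
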